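\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\rad}{\Phi^{\mathrm{ray}}}

\title[$\alpha$-potential games without sensitivity processes]{$\alpha$-potential games with jumps: an approach without sensitivity processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

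\begin{document}

\begin{abstract}
The $\alpha$-potential function of Guo, Li and Zhang enlarges the state of an open-loop stochastic differential game by sensitivity processes. The enlarged state is infinite-dimensional in general, and has twice the original dimension for linear distributed games. We ask whether these extra variables are needed, and construct an $\alpha$-potential function that is a standard control objective for the original state.

For linear distributed games with jumps, its $\alpha$ is at most twice the known bound. For nonlinear coupled jump diffusions, assuming compact action sets and smoothness of the costs of the zero control, it is an exact potential whenever the game has any exact potential. For linear-quadratic games with additive noise, symmetric compact action sets and no direct coupling between actions, its $\alpha$ is within a sharp factor $2$ of the best that an objective for the original state can achieve uniformly over initial states.

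For crowd aversion with a Gaussian kernel and a bounded control budget, we obtain a bound on $\alpha$ that decreases with the noise. For quadratic flocking with $N$ players and actions in the unit ball, we compute $\alpha$ on every network, and show that extra variables can improve it by a factor of order $N$, but no more.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivating example and sensitivity processes}
Suppose that $N$ pedestrians cross a square. Player $i\in[N]=\{1,\dots,N\}$ chooses a velocity $u_i$, and her position in $\R^d$ follows $\mathrm dX_{i,t}=u_{i,t}\dd t+\mathrm dZ_{i,t}$, where the noise $Z_i$ may have a Brownian part and jumps. She minimizes
\begin{equation}\label{eq:crowd}
J_i(u)=\E\bigg[\int_0^T\Big(\ell_i(u_{i,t})+\frac1{N-1}\sum_{j\ne i}q_{ij}K(X_{i,t}-X_{j,t})\Big)\dd t+g_i(X_{i,T})\bigg],
\end{equation}
where $K$ is an even kernel. If the weights $q_{ij}$ are symmetric, the game has a potential, and one can look for a Nash equilibrium (NE) by solving a single control problem for $X=(X_i)_{i\in[N]}$. Otherwise one can use an $\alpha$-potential function, which reproduces the effect of every unilateral deviation up to an error $\alpha$. Its minimizers are $\alpha$-NEs. See \cite{GLZ} for dynamic games and \cite{COP} for the earlier static theory.

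The $\alpha$-potential function of Guo, Li and Zhang \cite{GLZ} integrates marginal costs along the ray $r\mapsto ru$. It involves the whole family of states $(X^{ru})_{r\in[0,1]}$, and minimizing it is a conditional McKean--Vlasov control problem. In \cite{GLZj}, the same authors treat distributed games with linear dynamics and jumps, which include \eqref{eq:crowd}. Their separation principle $X^{ru}=X^u-(1-r)Y^u$ reduces the family to the state $X$ and one sensitivity process $Y$. This gives a Hamilton--Jacobi--Bellman (HJB) equation in dimension $2dN$. The equation is always degenerate, because $Y$ carries no noise. The process $Y$ is eliminated in \cite{GLZj} only under a symmetry condition that gives $\alpha=0$. Open-loop linear-quadratic (LQ) games are studied further in \cite{HS}.

Two recent papers avoid extra variables in particular models, both with decoupled dynamics and policies that depend on a player's own state. Hu, Wang, Zhang and Di \cite{HWZD} symmetrize the weights in \eqref{eq:crowd} and bound $\alpha$ in terms of $\sup|K|$. Plank and Zhang \cite{PZ} treat quadratic costs, with a bound that involves the moments of the states. For $\alpha=0$, Fonseca-Morales and Hern\'andez-Lerma \cite{FH} give sufficient conditions for a differential game to reduce to a control problem. Guo and Zhang \cite{GZ} allow arbitrary functionals as potentials, and construct them from derivatives of the objectives.

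This leaves a basic question. Is the sensitivity process required by the game, or only by the choice of a ray as the path of integration? If it can be dropped, what is lost?

\subsection*{Approach and contributions}
We replace the ray by the path $t\mapsto u\one_{[0,t]}$, which switches the controls on in chronological order. At the point $t$ of this path, nobody acts after time $t$. The marginal cost of an action at time $t$ therefore depends only on the current state. The result is a functional
\[
\Phi(u)=\E\int_0^TF(t,X^u_t,u_t)\dd t
\]
with an explicit integrand and no auxiliary state. We call such functionals \emph{memoryless}.

\begin{itemize}
\item For the distributed games of \cite{GLZj}, under the same assumptions, $\Phi$ is an $\alpha$-potential function with $\alpha$ at most twice the bound given there (Theorem \ref{thm:distributed}). The HJB equation is now posed in dimension $dN$.

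\item The construction applies to nonlinear coupled dynamics with controlled drift, volatility and jumps, provided that the action sets are compact and the costs of the zero control are smooth in time and state. If such a game has any exact potential, then $\Phi$ is one (Theorem \ref{thm:exact}). Under an additional Lipschitz condition, this statement is stable in $\alpha$ (Theorem \ref{thm:stable}). In contrast, the ray construction has no finite-dimensional realization already for two deterministic unicycles (Proposition \ref{prop:unicycle}).

\item Consider an LQ game with additive noise, symmetric compact action sets and no direct coupling between actions. No memoryless functional has an $\alpha$, uniform over initial states, below half of that of $\Phi$ (Theorem \ref{thm:optimal}). This holds game by game, the competitor need not be quadratic, and the factor $2$ is sharp.

\item For the crowd motion game \eqref{eq:crowd}, the curvature of $K$ in the bound of \cite{GLZj} can be replaced by its curvature after smoothing by the noise (Theorem \ref{thm:noise}). For quadratic flocking with actions in the unit ball, $\Phi$ has exactly the same $\alpha$ as the ray construction on every network. A different use of the sensitivity process can gain a factor of order $N$, and no functional gains more than $N-1$ (Theorem \ref{thm:flocking}).
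\end{itemize}

The construction uses two known devices. Writing a cost as an integral of advantage functions is the performance difference identity of Kakade and Langford \cite{KL}, and is closely related to reward shaping \cite{NHR}. Building a potential by changing one player's action at a time goes back to Monderer and Shapley \cite{MS}; for a common advantage function, the same telescoping appears in \cite{Kuba}. Here they are combined for players with different objectives.

\subsection*{Notation}
We write $\|\cdot\|$ for the spectral norm of a matrix, $\|\cdot\|_\infty$ for its supremum over all arguments, and $|\cdot|_1$ for the $\ell^1$ norm. The space $\cH^2$ consists of the predictable processes with $\|u\|_{\cH^2}^2=\E\int_0^T|u_t|^2\dd t<\infty$. For a profile $a=(a_1,\dots,a_N)$, we set
\[
a^{[j]}=(a_1,\dots,a_j,0,\dots,0),\qquad a^{[0]}=0.
\]
We write $a\sim_ia'$ if $a_j=a_j'$ for all $j\neq i$. The same notation applies to control profiles.

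\section{Distributed Games and Memoryless Potentials}\label{sec:setup}

This section recalls the model and the main estimate of \cite{GLZj}, and defines the functionals that we study.

\subsection{Mathematical setup}
Let $\xi$ be a square integrable initial state, $W$ a Brownian motion, and $\eta$ a Poisson random measure on $[0,T]\times(\R^p\setminus\{0\})$, mutually independent. The intensity of $\eta$ is $\mathrm dt\,\nu(\mathrm dz)$ with $\int\min(1,|z|^2)\nu(\mathrm dz)<\infty$, and $\tilde\eta$ is the compensated measure. Several independent Poisson measures can be merged into one by increasing $p$. Let $(\mathcal F_t)$ be the augmented filtration generated by $\xi$, $W$ and $\eta$.

In a \emph{distributed game}, the state $X^u=(X^u_i)_{i\in[N]}\in\R^{dN}$ satisfies
\begin{equation}\label{eq:state}
X^u_{i,t}=\xi_i+Y^u_{i,t}+Z_{i,t},\qquad Y^u_{i,t}=\int_0^tb_i(s)u_{i,s}\dd s,
\end{equation}
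where $Z_t=\int_0^t\sigma(s)\dd W_s+\int_0^t\!\int\gamma(s,z)\tilde\eta(\mathrm ds,\mathrm dz)$. The process $Y^u$ is the \emph{sensitivity process}. Player $i$ chooses an open-loop control from a set $\cA_i\subset\cH^2$ of $\R^k$-valued processes, and minimizes
\begin{equation}\label{eq:cost}
J_i(u)=\E\bigg[\int_0^Tf_i(t,X^u_t,u_t)\dd t+g_i(X^u_T)\bigg].
\end{equation}
We put $\cA=\prod_i\cA_i$ and $b=\operatorname{diag}(b_1,\dots,b_N)$.

\begin{assumption}\label{H1}
Each $\cA_i$ is convex and contains $0$. All coefficients are measurable, $b$ and $\sigma$ are square integrable, and $|\gamma(t,z)|\le C\min(1,|z|)$. The functions $f_i(t,\cdot,\cdot)$ and $g_i$ are $C^2$ with uniformly bounded second derivatives, and $f_i(t,0,0)$ and $\partial_{(x,a)}f_i(t,0,0)$ are bounded in $t$.
\end{assumption}

\subsection{$\alpha$-potential functions with and without memory}
The next definition applies to all games in this paper.

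\begin{definition}
For $P:\cA\to\R$, let
\[
\alpha(P)=\max_{i\in[N]}\ \sup_{u\sim_iu'}\big|J_i(u')-J_i(u)-P(u')+P(u)\big|,\qquad \alpha^*=\inf_P\alpha(P).
\]
We call $P$ an \emph{$\alpha$-potential function} if $\alpha(P)\le\alpha$, and a \emph{potential} if $\alpha(P)=0$. We call $P$ \emph{memoryless} if there are Borel functions $\tilde F$ and $\tilde G$ such that
\begin{equation}\label{eq:memoryless}
P(u)=\E\bigg[\int_0^T\tilde F(t,X^u_t,u_t)\dd t+\tilde G(X^u_T)\bigg],\qquad u\in\cA.
\end{equation}
\end{definition}

By definition, if $P(\bar u)\le\inf P+\varepsilon$, no player gains more than $\alpha(P)+\varepsilon$ by deviating from $\bar u$. That is, $\bar u$ is an $(\alpha(P)+\varepsilon)$-NE.

The functional used in \cite{GLZ,GLZj} is
\begin{equation}\label{eq:ray}
\rad(u)=\int_0^1\sum_{j=1}^N\frac{\delta J_j}{\delta u_j}(ru;u_j)\dd r,
\end{equation}
where $\frac{\delta J_j}{\delta u_j}(v;u_j)$ is the derivative of $J_j$ at $v$ when player $j$'s control moves in the direction $u_j$. Put $\Delta^f_{ij}=f_i-f_j$, $\Delta^g_{ij}=g_i-g_j$, $B_i^2=\int_0^T\|b_i\|^2\dd t$ and $U_i=\sup_{u_i\in\cA_i}\|u_i\|_{\cH^2}$. The main estimate of \cite[Section 3]{GLZj} is $\alpha(\rad)\le\bar\alpha$, where
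\begin{equation}\label{eq:baralpha}
\begin{aligned}
\bar\alpha=\max_i\sum_{j\ne i}U_iU_j\Big(&\|\partial^2_{a_ia_j}\Delta^f_{ij}\|_\infty+\sqrt T B_i\|\partial^2_{x_ia_j}\Delta^f_{ij}\|_\infty\\
&+\sqrt T B_j\|\partial^2_{a_ix_j}\Delta^f_{ij}\|_\infty+B_iB_j\kappa_{ij}\Big),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:kappa}
\kappa_{ij}=T\|\partial^2_{x_ix_j}\Delta^f_{ij}\|_\infty+\|\partial^2_{x_ix_j}\Delta^g_{ij}\|_\infty .
\end{equation}
Here and below, $0\cdot\infty=0$. We use this estimate only for comparison.

\section{Memoryless $\alpha$-Potential Function for Distributed Games}\label{sec:distributed}

This section constructs $\Phi$ and bounds $\alpha(\Phi)$ by the coefficients of the game. The starting point is player $i$'s cost when nobody acts after time $t$:
\begin{equation}\label{eq:V}
V_i(t,x)=\E\bigg[\int_t^Tf_i(s,x+Z_s-Z_t,0)\dd s+g_i(x+Z_T-Z_t)\bigg].
\end{equation}
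Under (H.\ref{H1}), $V_i$ is $C^2$ in $x$ and can be differentiated twice under the expectation. Define the \emph{advantage function} of player $i$ by
\begin{equation}\label{eq:h}
h_i(t,x,a)=f_i(t,x,a)-f_i(t,x,0)+(b(t)a)^\top\partial_xV_i(t,x).
\end{equation}
Note that $h_i(t,x,0)=0$.

\begin{lemma}\label{lem:advantage}
Suppose (H.\ref{H1}) holds. For all $i\in[N]$ and $u\in\cA$,
\begin{equation}\label{eq:advantage}
J_i(u)=J_i(0)+\E\int_0^Th_i(t,X^u_t,u_t)\dd t.
\end{equation}
\end{lemma}

\begin{proof}
For $t\le s$, we have $X^0_s+Y^u_t=X^u_t+Z_s-Z_t$. The path $Y^u$ is absolutely continuous, so
\[
f_i(s,X^u_s,0)-f_i(s,X^0_s,0)=\int_0^s(b(t)u_t)^\top\partial_xf_i(s,X^u_t+Z_s-Z_t,0)\dd t.
\]
The same identity holds for $g_i$ with $s=T$. Integrate the first in $s$, add the second, and take expectations. Fubini's theorem applies because the gradients grow linearly, while $\int_0^T|b(t)u_t|\dd t$, $\sup_t|X^u_t|$ and $\sup_t|Z_t|$ are square integrable. Since $Z_s-Z_t$ is independent of $\mathcal F_t$, the right-hand side becomes $\E\int_0^T(b(t)u_t)^\top\partial_xV_i(t,X^u_t)\dd t$. Adding $\E\int_0^T[f_i(t,X^u_t,u_t)-f_i(t,X^u_t,0)]\dd t$ gives \eqref{eq:advantage}.
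\end{proof}

At each $(t,x)$, we now switch on the actions one at a time, and record the change in the advantage function of the player who moves:
\begin{equation}\label{eq:Phi}
F(t,x,a)=\sum_{j=1}^N\big[h_j(t,x,a^{[j]})-h_j(t,x,a^{[j-1]})\big],\qquad \Phi(u)=\E\int_0^TF(t,X^u_t,u_t)\dd t.
\end{equation}
Let $R_i=h_i-F$. Writing $h_i(t,x,a)$ as a telescoping sum over the same profiles gives
\begin{equation}\label{eq:R}
R_i(t,x,a)=\sum_{j\ne i}\big[(h_i-h_j)(t,x,a^{[j]})-(h_i-h_j)(t,x,a^{[j-1]})\big].
\end{equation}
By \eqref{eq:advantage},
\begin{equation}\label{eq:alphaPhi}
\alpha(\Phi)=\max_i\sup_{u\sim_iu'}\bigg|\E\int_0^T\big[R_i(t,X^{u'}_t,u'_t)-R_i(t,X^u_t,u_t)\big]\dd t\bigg|.
\end{equation}

\begin{theorem}\label{thm:distributed}
Suppose (H.\ref{H1}) holds. Define
\[
\beta_i(t)^2=\int_0^t\|b_i(s)\|^2\dd s,\qquad m_{ij}(t)=\sup_x\|\partial^2_{x_ix_j}(V_i-V_j)(t,x)\|,
\]
and $M_{ij}=\big(\int_0^T\beta_i^2\|b_j\|^2m_{ij}^2\dd t\big)^{1/2}$. The memoryless functional \eqref{eq:Phi} satisfies
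\begin{equation}\label{eq:main}
\alpha(\Phi)\le2\max_i\sum_{j\ne i}U_iU_j\Big(\|\partial^2_{a_ia_j}\Delta^f_{ij}\|_\infty+\sqrt TB_i\|\partial^2_{x_ia_j}\Delta^f_{ij}\|_\infty+M_{ij}\Big)\le2\bar\alpha.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:h}, the $j$-th term of \eqref{eq:R} is
\begin{equation}\label{eq:Rij}
\int_0^1a_j^\top\partial_{a_j}\Delta^f_{ij}\big(t,x,(1-r)a^{[j-1]}+ra^{[j]}\big)\dd r+(b_j(t)a_j)^\top\partial_{x_j}(V_i-V_j)(t,x).
\end{equation}
Let $u\sim_iu'$. This deviation changes only the arguments $a_i$ and $x_i$, by $\delta u_t=u'_{i,t}-u_{i,t}$ and $\delta X_t=\int_0^tb_i(s)\,\delta u_s\dd s$ respectively. Hence it changes \eqref{eq:Rij} by at most
\[
|u_{j,t}|\Big(\|\partial^2_{a_ia_j}\Delta^f_{ij}\|_\infty|\delta u_t|+\|\partial^2_{x_ia_j}\Delta^f_{ij}\|_\infty|\delta X_t|+\|b_j(t)\|m_{ij}(t)|\delta X_t|\Big).
\]
We have $\|u_j\|_{\cH^2}\le U_j$, $\|\delta u\|_{\cH^2}\le2U_i$ and $\E|\delta X_t|^2\le4U_i^2\beta_i(t)^2$. The first inequality in \eqref{eq:main} now follows from \eqref{eq:alphaPhi} and the Cauchy--Schwarz inequality. Differentiating \eqref{eq:V} gives $m_{ij}\le\kappa_{ij}$, so $M_{ij}\le B_iB_j\kappa_{ij}$. This proves the second inequality.
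\end{proof}

Like $\bar\alpha$, the bound \eqref{eq:main} does not depend on the initial state. Approximate equilibria can now be obtained from an HJB equation on the original state space. Let
\begin{equation}\label{eq:generator}
\mathbb L^a\phi=(ba)^\top\partial_x\phi+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial^2_{xx}\phi)+\int\big[\phi(t,x+\gamma)-\phi-\gamma^\top\partial_x\phi\big]\nu(\mathrm dz).
\end{equation}

\begin{corollary}
Suppose (H.\ref{H1}) holds, and that the controls in $\cA$ take values in a set $A$. Let $w\in C^{1,2}([0,T]\times\R^{dN})$, with $\partial^2_{xx}w$ bounded and $\partial_tw$ of quadratic growth, solve
\begin{equation}\label{eq:HJB}
\partial_tw+\inf_{a\in A}\{\mathbb L^aw+F(t,x,a)\}=0,\qquad w(T,\cdot)=0.
\end{equation}
Suppose that a measurable map $\hat a(t,x)$ attains the infimum, and that some $\hat u\in\cA$ satisfies $\hat u_t=\hat a(t,X^{\hat u}_{t-})$. Then $\hat u$ is an $\alpha(\Phi)$-NE.
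\end{corollary}

\begin{proof}
It\^o's formula for $w(t,X^u_t)$ gives $\Phi(u)\ge\E w(0,\xi)$ for all $u\in\cA$, with equality for $\hat u$.
\end{proof}

The diffusion in \eqref{eq:HJB} is nondegenerate whenever that of the game is. Moreover, $\Phi$ can be simulated without computing the functions $V_j$. By the proof of Lemma \ref{lem:advantage}, one may replace $\partial_{x_j}V_j(t,X^u_t)$ inside the expectation by
\[
\int_t^T\partial_{x_j}f_j(s,X^u_t+Z_s-Z_t,0)\dd s+\partial_{x_j}g_j(X^u_t+Z_T-Z_t).
\]
The policy gradient method of \cite{GLZj} can thus be run with policies that depend on $(t,x)$ alone.

\section{Games with Nonlinear and Coupled Dynamics}\label{sec:general}

Formulas \eqref{eq:Phi}--\eqref{eq:alphaPhi} use only the identity \eqref{eq:advantage} and $h_i(\cdot,\cdot,0)=0$. This section applies them to general dynamics, and compares $\Phi$ with arbitrary $\alpha$-potential functions.

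\subsection{Problem setup}
Let $\cA_i$ be the set of all predictable processes with values in $A_i\subset\R^k$, and put $A=\prod_iA_i$. The costs are given by \eqref{eq:cost}, where the state in $\R^n$ now solves
\begin{equation}\label{eq:general}
\mathrm dX_t=b(t,X_t,u_t)\dd t+\sigma(t,X_t,u_t)\dd W_t+\int\gamma(t,X_{t-},u_t,z)\tilde\eta(\mathrm dt,\mathrm dz),\qquad X_0=\xi.
\end{equation}
The operator $\mathbb L^a$ is defined as in \eqref{eq:generator}, with the coefficients of \eqref{eq:general}.

\begin{assumption}\label{H2}
\begin{enumerate}[(1)]
\item Each $A_i$ is compact and contains $0$, and $\xi$ has moments of all orders.
\item The functions $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(t,a)$. The function $\gamma$ is measurable and continuous in $(t,x,a)$, and $\gamma/\min(1,|z|)$ is Lipschitz and of linear growth in $x$, uniformly in $(t,a,z)$.
\item The functions $f_i$ and $g_i$ are continuous with polynomial growth. The linear equation
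\[
\partial_tV_i+\mathbb L^0V_i+f_i(t,x,0)=0,\qquad V_i(T,\cdot)=g_i,
\]
has a solution in $C^{1,2}([0,T]\times\R^n)$ which has polynomial growth, together with its derivatives.
\end{enumerate}
\end{assumption}

No convexity or ellipticity is assumed, and the action sets may be finite. The equation in (3) involves only the uncontrolled dynamics. Under (H.\ref{H2}), all moments of $\sup_t|X^u_t|$ are bounded uniformly in $u\in\cA$; see \cite{Kunita}. Set
\[
h_i(t,x,a)=f_i(t,x,a)-f_i(t,x,0)+(\mathbb L^a-\mathbb L^0)V_i(t,x).
\]
This function is continuous, has polynomial growth, and vanishes at $a=0$. It\^o's formula for $V_i(t,X^u_t)$ gives \eqref{eq:advantage}. We define $F$, $\Phi$ and $R_i$ by \eqref{eq:Phi} and \eqref{eq:R}, so that \eqref{eq:alphaPhi} holds.

\subsection{Comparison with arbitrary potentials}
The following lemma shows that every functional with small $\alpha$ is close to $\Phi$, up to a constant.

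\begin{lemma}\label{lem:chain}
Suppose (H.\ref{H2}) holds. There are numbers $\delta_m\to0$ such that, for all $P:\cA\to\R$ and $m\ge1$,
\begin{equation}\label{eq:chain}
\sup_{u\in\cA}|P(u)-P(0)-\Phi(u)|\le mN\alpha(P)+\delta_m.
\end{equation}
Consequently,
\begin{equation}\label{eq:chain2}
\alpha(\Phi)\le(2mN+1)\alpha^*+2\delta_m.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u\in\cA$. For $0\le l<m$, let $t_l=lT/m$ and $I_l=(t_l,t_l+T/m]$. For $0\le j\le N$, define
\[
u^{l,j}=u\one_{(0,t_l]}+u^{[j]}\one_{I_l}\in\cA,
\]
and let $X^{l,j}$ be its state. Then $u^{0,0}=0$, $u^{l,N}=u^{l+1,0}$ for $l<m-1$, $u^{m-1,N}=u$, and $u^{l,j}\sim_ju^{l,j-1}$. These profiles join $0$ to $u$ by $mN$ unilateral deviations. Therefore
\[
\Big|P(u)-P(0)-\sum_{l=0}^{m-1}\sum_{j=1}^N\big[J_j(u^{l,j})-J_j(u^{l,j-1})\big]\Big|\le mN\alpha(P).
\]
The two profiles in each bracket agree before $I_l$ and vanish after it. Since $h_j(\cdot,\cdot,0)=0$, \eqref{eq:advantage} shows that the bracket equals
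\[
\E\int_{I_l}\big[h_j(t,X^{l,j}_t,u_t^{[j]})-h_j(t,X^{l,j-1}_t,u_t^{[j-1]})\big]\dd t.
\]
If both states are replaced by $X^u_t$, these terms add up to $\Phi(u)$. Thus \eqref{eq:chain} holds with
\begin{equation}\label{eq:delta}
\delta_m=2NT\sup_{u,\,l,\,j}\ \sup_{t\in I_l}\ \E\max_{i\in[N],\,a\in A}\big|h_i(t,X^{l,j}_t,a)-h_i(t,X^u_t,a)\big|.
\end{equation}
Since $X^{l,j}_{t_l}=X^u_{t_l}$, the linear growth of the coefficients gives
\begin{equation}\label{eq:increment}
\E|X^{l,j}_t-X^u_t|^2\le C/m,\qquad t\in I_l,
\end{equation}
uniformly in $u$, $l$ and $j$. The functions $h_i$ are uniformly continuous on compact sets and have polynomial growth. Together with the uniform moment bounds, this shows that $\delta_m\to0$.

Finally, \eqref{eq:chain} gives $\alpha(\Phi)\le\alpha(P)+2(mN\alpha(P)+\delta_m)$. Taking the infimum over $P$ proves \eqref{eq:chain2}.
\end{proof}

We can now characterize the open-loop potential games in this class.

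\begin{theorem}\label{thm:exact}
Suppose (H.\ref{H2}) holds. The following are equivalent.
\begin{enumerate}[(a)]
\item The game has a potential $P:\cA\to\R$.
\item The memoryless functional $\Phi$ is a potential.
\item For all $i\in[N]$, $t\in[0,T)$, controls $u\sim_iu'$ and actions $a\sim_ia'$,
\[
R_i(t,X^u_t,a)=R_i(t,X^{u'}_t,a')\quad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) holds, then $\alpha^*=0$, and letting $m\to\infty$ in \eqref{eq:chain2} gives (b). Clearly (b) implies (a).

Assume (c). By continuity, for fixed $t,u,u'$ the null set can be chosen independently of $(a,a')$. We may therefore substitute $(a,a')=(u_t,u'_t)$, and \eqref{eq:alphaPhi} gives (b).

Assume (b), and fix $\Gamma\in\mathcal F_t$ and $0<\varepsilon<T-t$. Let
\[
v=u\one_{(0,t]}+a\one_\Gamma\one_{(t,t+\varepsilon]},\qquad v'=u'\one_{(0,t]}+a'\one_\Gamma\one_{(t,t+\varepsilon]}.
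\]
Then $v\sim_iv'$, so the expectation in \eqref{eq:alphaPhi} vanishes for this pair. Subtract the same identity with $\Gamma$ replaced by $\emptyset$. Since $R_i(\cdot,\cdot,0)=0$, we obtain
\[
\E\bigg[\one_\Gamma\int_t^{t+\varepsilon}\big[R_i(s,X^{v'}_s,a')-R_i(s,X^v_s,a)\big]\dd s\bigg]=0.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$, using the right continuity of the states and the moment bounds. As $\Gamma$ is arbitrary, (c) follows.
\end{proof}

Under (H.\ref{H2}), allowing arbitrary functionals as potentials therefore gives the same class of games as allowing only control objectives for the state \eqref{eq:general}. The next theorem is a quantitative version of this fact.

\begin{theorem}\label{thm:stable}
Suppose (H.\ref{H2}) holds, and that for some $L,q\ge0$ and all $i,t,x,x',a$,
\[
|h_i(t,x,a)-h_i(t,x',a)|\le L(1+|x|^q+|x'|^q)|x-x'|.
\]
Then $\alpha(\Phi)\le C\big(\alpha^*+(\alpha^*)^{1/3}\big)$. If $\sigma$ and $\gamma$ do not depend on the actions, then $\alpha(\Phi)\le C\big(\alpha^*+(\alpha^*)^{1/2}\big)$. The constant $C$ depends only on $N$, $T$, $L$, $q$, $\nu$, the moments of $\xi$, and the Lipschitz and growth constants of the dynamics.
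\end{theorem}

\begin{proof}
The case $\alpha^*=0$ follows from \eqref{eq:chain2}, so let $\alpha^*>0$. By \eqref{eq:delta}, \eqref{eq:increment} and the Cauchy--Schwarz inequality, $\delta_m\le Cm^{-1/2}$. Take $m=\lceil(\alpha^*)^{-2/3}\rceil$ in \eqref{eq:chain2}.

If only the drift is controlled, then $e(t)=\E|X^{l,j}_t-X^u_t|^2$ satisfies $e(t)\le Cm^{-2}+C\int_{t_l}^te(s)\dd s$ on $I_l$. Gronwall's inequality gives $e(t)\le Cm^{-2}$, so $\delta_m\le C/m$. Take $m=\lceil(\alpha^*)^{-1/2}\rceil$.
\end{proof}

\begin{example}
The exponent $1/2$ cannot be improved for $\Phi$. Let $N=2$, $T=1$, $\dot X_i=u_i\in[-1,1]$ and $X_0=0$. Take $f_1=f_2=g_2=0$ and $g_1(x)=\varepsilon^2\sin((x_1-x_2)/\varepsilon)$. The hypotheses of Theorem \ref{thm:stable} hold uniformly in $\varepsilon$, and $\alpha^*\le\alpha(0)\le2\varepsilon^2$. Here $F=\varepsilon a_1\cos((x_1-x_2)/\varepsilon)$. Comparing the constant profiles $(1,1)$ and $(1,0)$ gives $\alpha(\Phi)\ge\varepsilon-\varepsilon^2$.
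\end{example}

\subsection{Nonlinear distributed dynamics}
The constant in Theorem \ref{thm:stable} depends on $N$. When each player drives her own state, there is an explicit bound of the same form as \eqref{eq:baralpha}.

\begin{prop}\label{prop:nonlinear}
Suppose (H.\ref{H2}) holds, and that $X=(X_i)_{i\in[N]}$, where $X_i$ has coefficients $b_i(t,x_i,a_i)$, $\sigma_i(t,x_i)$ and $\gamma_i(t,x_i,\cdot)$. Assume that these are $L$-Lipschitz in $x_i$, in the Euclidean, Frobenius and $L^2(\nu)$ norms respectively, and that $|b_i(t,x_i,a_i)-b_i(t,x_i,0)|\le L$. Let $f_i(t,x,a)=\ell_i(t,a_i)+\bar f_i(t,x)$, with $\bar f_i$ and $g_i$ of class $C^2$ in $x$. Then, with $\kappa_{ij}$ as in \eqref{eq:kappa},
\[
\alpha(\Phi)\le C\max_i\sum_{j\ne i}\kappa_{ij},
\]
where $C$ depends only on $L$ and $T$.
\end{prop}

\begin{proof}
By It\^o's formula, $V_i(t,x)$ is the expected cost of the uncontrolled dynamics started from $x$ at time $t$. The $j$-th component of that solution depends on $x$ only through $x_j$, and is $C$-Lipschitz in $x_j$ as an element of $L^2(\Omega)$. By the Cauchy--Schwarz inequality, the mixed second difference of $V_i-V_j$ under the changes $x_i\to x_i'$ and $x_j\to x'_j$ is at most $C\kappa_{ij}|x_i-x_i'||x_j-x_j'|$ in absolute value. Hence $\partial_{x_j}(V_i-V_j)$ is $C\kappa_{ij}$-Lipschitz in $x_i$.

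The $j$-th term of \eqref{eq:R} is
\[
\big(b_j(t,x_j,a_j)-b_j(t,x_j,0)\big)^\top\partial_{x_j}(V_i-V_j)(t,x)-\ell_j(t,a_j)+\ell_j(t,0).
\]
A deviation of player $i$ affects it only through $X_{i,t}$, which moves by at most $C$ in $L^2(\Omega)$ by Gronwall's inequality. The claim follows from \eqref{eq:alphaPhi}.
\end{proof}

One might try to obtain such a result by extending the separation principle of \cite{GLZj} to nonlinear dynamics. This is impossible in general. Consider two unicycles with $T=1$, no noise, zero initial states, and
\begin{equation}\label{eq:unicycle}
\dot x_i=v_i\cos\theta_i,\qquad\dot y_i=v_i\sin\theta_i,\qquad\dot\theta_i=\omega_i,\qquad u_i=(v_i,\omega_i)\in[-1,1]^2.
\end{equation}
Let $J_1=x_{1,T}\,x_{2,T}$ and $J_2=0$. Proposition \ref{prop:nonlinear} applies, and $F=x_2v_1\cos\theta_1$.

\begin{prop}\label{prop:unicycle}
For the game \eqref{eq:unicycle}, there is no $m\ge1$ and no system $\dot S=\beta(t,S,u)$ in $\R^m$, with fixed initial state and with $\beta$ continuous and locally Lipschitz in $S$, such that for some functions $\tilde F,\tilde G$ and all deterministic controls,
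\[
\rad(u)=\int_0^1\tilde F(t,S_t,u_t)\dd t+\tilde G(S_1).
\]
\end{prop}

\begin{proof}
Suppose that such a system exists. Split $[0,1/2]$ into $2(m+1)$ intervals of length $\tau$. For $\lambda\in(-\tau,\tau)^{m+1}$, let player 1 alternately turn on the spot at unit rate and move straight at constant speed, so that she covers the signed distance $\lambda_l$ with heading $l\tau$, for $1\le l\le m+1$. She rests after time $1/2$. Player 2 rests until time $1/2$, turns to a heading $c\in[0,1/4]$ by time $3/4$, and then moves at unit speed.

Under the scaled control $ru$, we have $x_{1,T}=\varphi_\lambda(r)$ and $x_{2,T}=\frac r4\cos(rc)$, where $\varphi_\lambda(r)=\sum_l\lambda_lr\cos(rl\tau)$. By \eqref{eq:ray},
\[
\rad(u)=\frac14\int_0^1r\varphi_\lambda'(r)\cos(rc)\dd r=:H_\lambda(c).
\]
The linear map $\lambda\mapsto H_\lambda|_{[0,1/4]}$ is injective. Indeed, $H_\lambda$ is analytic, so if it vanishes on $[0,1/4]$, the whole cosine transform of $r\varphi'_\lambda(r)\one_{[0,1]}(r)$ vanishes. Then $\varphi_\lambda=0$, and so $\lambda=0$.

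If player 2 rests throughout, then $\rad=0$. This profile agrees with $u$ on $[0,1/2]$. Subtracting the two representations shows that $H_\lambda(c)$ depends on $\lambda$ only through $S_{1/2}$. Hence $\lambda\mapsto S_{1/2}$ is a continuous injection of an open subset of $\R^{m+1}$ into $\R^m$. This contradicts invariance of domain.
\end{proof}

\section{Optimality among Memoryless Potentials}\label{sec:optimal}

This section shows that, in LQ games, no memoryless functional is much better than $\Phi$ over a large range of initial states. Let $Z$ be an $\R^n$-valued noise of the form in Section \ref{sec:setup}, and let
\[
\mathrm dX_t=(\Lambda(t)X_t+b(t)u_t)\dd t+\mathrm dZ_t,\qquad X_0=x\in\R^n.
\]
The matrices $\Lambda$ and $b$ need not be block diagonal. As in Section \ref{sec:general}, $\cA_i$ consists of all predictable $A_i$-valued processes.

\begin{assumption}\label{H3}
Each $A_i$ is compact, with $0\in A_i=-A_i$. The functions $\Lambda,b,\sigma,\gamma$ are continuous in $t$, and $|\gamma(t,z)|\le C\min(1,|z|)$. The running costs are
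\[
f_i(t,x,a)=p_i(t,x)+x^\top S_i(t)a+\ell_i(t,a_i).
\]
Here $p_i(t,\cdot)$ and $g_i$ are polynomials of degree at most two, and $p_i$, $S_i$ and $\ell_i$ are continuous.
\end{assumption}

Under (H.\ref{H3}), $V_i(t,\cdot)$ is quadratic with coefficients that are $C^1$ in $t$, so (H.\ref{H2}) holds. Let $\dot\Pi_t=\Lambda(t)\Pi_t$ with $\Pi_0=I$. Then
\begin{equation}\label{eq:variation}
X^u_t=\Pi_t(x+y^u_t)+\bar Z_t,\qquad y^u_t=\int_0^t\Pi_s^{-1}b(s)u_s\dd s,
\end{equation}
where $\bar Z$ depends on neither $x$ nor $u$. Put $\varrho=\int_0^T\max_{a\in A}|\Pi_t^{-1}b(t)a|_1\dd t$.

Since $\partial_xV_i$ is affine, \eqref{eq:R} shows that $R_i(t,x,a)$ is the sum of $\sum_{j\ne i}a_j^\top D_{ij}(t)x$, for some continuous matrices $D_{ij}$, and a function of $t$ and $(a_j)_{j\ne i}$. For $u\sim_iu'$, the expectation in \eqref{eq:alphaPhi} therefore equals $\E[e_i(u,u')]$, where
\begin{equation}\label{eq:e}
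e_i(u,u')=\sum_{j\ne i}\int_0^Tu_{j,t}^\top D_{ij}(t)\Pi_t\,y^{u'-u}_t\dd t.
\end{equation}
Each path of an admissible control is itself an admissible deterministic control. Hence $\alpha(\Phi)$ is the supremum of $|e_i(u,u')|$ over $i$ and deterministic $u\sim_iu'$. It is finite and does not depend on $x$.

\begin{theorem}\label{thm:optimal}
Suppose (H.\ref{H3}) holds. Let $\tilde F$ and $\tilde G$ be Borel functions of polynomial growth in $x$, uniformly in $(t,a)$. Let $P^x$ be the functional \eqref{eq:memoryless} for the initial state $x$. If $\alpha(P^x)\le\alpha$ for all $x\in[-r,r]^n$, then
\begin{equation}\label{eq:optimal}
\alpha(\Phi)\le2\alpha+\frac{4N\varrho}{r}\big(\alpha+\alpha(\Phi)\big).
\end{equation}
In particular, $\sup_{x\in\R^n}\alpha(P^x)\ge\frac12\alpha(\Phi)$. The constant $\frac12$ is the best possible over the games satisfying (H.\ref{H3}).
\end{theorem}

A memoryless functional cannot distinguish an earlier control from a shift of the initial state. Averaging over initial states therefore makes its difference from $\Phi$ almost additive in time. A random sign argument then shows that an additive correction removes at most half of the error \eqref{eq:e}.

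\begin{proof}
In Steps 1--3, all controls are deterministic. Write $\Phi^x$ for $\Phi$ with initial state $x$, and set
\[
\Theta(x,u)=P^x(u)-P^x(0)-\Phi^x(u).
\]
For $x\in[-r,r]^n$ and $u\sim_iu'$, the hypothesis reads
\begin{equation}\label{eq:Theta}
\big|e_i(u,u')-\Theta(x,u')+\Theta(x,u)\big|\le\alpha.
\end{equation}
We have $\Theta(x,0)=0$, and $N$ unilateral deviations lead from $0$ to any $u$. Thus $|\Theta(x,u)|\le C_0:=N(\alpha+\alpha(\Phi))$ for $x\in[-r,r]^n$.

\emph{Step 1: concatenation.} Suppose that $v$ vanishes after a time $\tau$ and that $w$ vanishes up to time $\tau$. We claim that
\begin{equation}\label{eq:cocycle}
\Theta(x,v+w)=\Theta(x,v)+\Theta(x+y^v_\tau,w).
\end{equation}
Up to time $\tau$, the controls $v+w$ and $v$ produce the same states and actions from $x$, and so do $w$ and $0$ from $x+y^v_\tau$. After time $\tau$, by \eqref{eq:variation}, the states and actions of $v+w$ and $v$ from $x$ are those of $w$ and $0$ from $x+y^v_\tau$. Since $P^x-\Phi^x$ has the form \eqref{eq:memoryless} with integrands that do not depend on the initial state, \eqref{eq:cocycle} follows.

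\emph{Step 2: averaging over initial states.} Fix $0<r'<r$, and let $\bar\Theta(u)$ be the average of $\Theta(x,u)$ over $x\in Q=[-r',r']^n$. The symmetric difference of $Q$ and $Q+z$ has volume at most $|Q|\,|z|_1/r'$. Hence, if $|y^v_\tau|_1\le r-r'$, then \eqref{eq:cocycle} gives
\begin{equation}\label{eq:almost}
|\bar\Theta(v+w)-\bar\Theta(v)-\bar\Theta(w)|\le C_0|y^v_\tau|_1/r'.
\end{equation}
Split $(0,T]$ into consecutive intervals $I_1,\dots,I_m$ of equal length. Take $m$ so large that \eqref{eq:almost} applies to every $v$ supported in one interval. For $\epsilon\in\{-1,1\}^m$, the control $u^\epsilon=\sum_l\epsilon_lu\one_{I_l}$ is admissible because $A=-A$. Apply \eqref{eq:almost} with $v=\epsilon_lu\one_{I_l}$ and $w=\sum_{l'>l}\epsilon_{l'}u\one_{I_{l'}}$, and sum over $l$. The $\ell^1$ norms of the shifts add up to at most $\varrho$, so
\begin{equation}\label{eq:additive}
\Big|\bar\Theta(u^\epsilon)-\sum_{l=1}^m\bar\Theta(\epsilon_lu\one_{I_l})\Big|\le C_0\varrho/r'.
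\end{equation}

\emph{Step 3: random signs.} Fix $u\sim_iu'$, and put $c_l(\pm1)=\bar\Theta(\pm u'\one_{I_l})-\bar\Theta(\pm u\one_{I_l})$. Average \eqref{eq:Theta} over $Q$ and use \eqref{eq:additive} for $u$ and $u'$. For every $\epsilon$, this gives
\begin{equation}\label{eq:signs}
\Big|e_i(u^\epsilon,(u')^\epsilon)-\sum_{l=1}^mc_l(\epsilon_l)\Big|\le\alpha+2C_0\varrho/r'.
\end{equation}
We average \eqref{eq:signs} under two laws of $\epsilon$. Under the first, all signs are equal to one fair random sign. Under the second, they are independent fair signs. The sum $\sum_lc_l(\epsilon_l)$ has the same mean under both laws.

The expression \eqref{eq:e} is bilinear in $(u_j)_{j\ne i}$ and $u'-u$. Its mean under the first law is therefore $e_i(u,u')$. Under the second law it is $\sum_le_i(u\one_{I_l},u'\one_{I_l})$. Each term of this sum is $O(m^{-2})$, being an integral over $I_l$ of a quantity of size $O(1/m)$. Subtracting the two averages yields
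\[
|e_i(u,u')|\le2\alpha+4C_0\varrho/r'+O(1/m).
\]
Let $m\to\infty$ and $r'\to r$, and take the supremum over $i,u,u'$. This proves \eqref{eq:optimal}. The second assertion follows by letting $r\to\infty$.

\emph{Step 4: sharpness.} Let $N=2$, $T=1$, $A_i=[-1,1]$ and $\dot X_i=\lambda(u_i-X_i)$ with $\lambda>0$. Take $f_1=x_1a_2$, $f_2=x_2a_1$ and $g_i=0$. Then $V_i=0$ and $\Phi=0$. If player 1 changes her control by $w$, where $|w|\le2$, her cost changes by $\E\int_0^1u_2z\dd t$, where $\dot z=\lambda(w-z)$ and $z_0=0$. Player 2 is symmetric. Hence
\[
\alpha(\Phi)=2\int_0^1(1-e^{-\lambda t})\dd t\longrightarrow2\qquad\text{as }\lambda\to\infty.
\]
For the memoryless functional $P(u)=\frac12\E\int_0^1u_1u_2\dd t$, the error of the same deviation is $\E\int_0^1u_2(z-w/2)\dd t$. Since
\[
\int_0^1(z-w/2)^2\dd t=\frac14\int_0^1w^2\dd t-\frac{z_1^2}{2\lambda}\le1,
\]
we have $\alpha(P)\le1$ for every initial state.
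\end{proof}

\section{Application to Crowd Motion Games}\label{sec:crowd}

This section returns to the game \eqref{eq:crowd}, with $b_i=I$ and with $\sigma$ and $\gamma$ independent of time. We assume (H.\ref{H1}), that $K$ is even and $C^2$ with $\kappa=\|\nabla^2K\|_\infty<\infty$, and that $U=\max_iU_i<\infty$. Put
\[
w_{ij}=\frac{q_{ij}}{N-1},\qquad\zeta_N=\max_i\sum_{j\ne i}|w_{ij}-w_{ji}|.
\]
In this setting, the bound of \cite{GLZj} is $\alpha(\rad)\le\kappa T^2U^2\zeta_N$.

\subsection{Noise lowers the bound on $\alpha$}
Define the smoothed kernels
\[
K_{ij}(t,z)=\int_0^{T-t}\E K(z+Z_{i,s}-Z_{j,s})\dd s.
\]
Then $V_i(t,x)$ is the sum of $\sum_{j\ne i}w_{ij}K_{ij}(t,x_i-x_j)$ and a function of $(t,x_i)$. Applying Lemma \ref{lem:advantage} to the terminal costs alone shows that, up to a constant,
\[
\Phi(u)=\sum_{i=1}^N\E\bigg[\int_0^T\Big(\ell_i(u_{i,t})+\sum_{j\ne i}w_{ij}\,u_{i,t}^\top\nabla K_{ij}(t,X_{i,t}-X_{j,t})\Big)\dd t+g_i(X_{i,T})\bigg].
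\]
Let $\psi_{ij}$ be the characteristic exponent of the L\'evy process $Z_i-Z_j$, so that $\E e^{\mathrm i\theta^\top(Z_{i,s}-Z_{j,s})}=e^{-s\psi_{ij}(\theta)}$.

\begin{theorem}\label{thm:noise}
In the above setting, $\alpha(\Phi)\le\kappa T^2U^2\zeta_N/\sqrt3$. Suppose further that $K(z)=\int\cos(\theta^\top z)\mu(\mathrm d\theta)$ for a finite signed measure $\mu$ with $\int|\theta|^2|\mu|(\mathrm d\theta)<\infty$. Then
\[
\alpha(\Phi)\le\sqrt2\,\tilde\kappa\,TU^2\zeta_N,\qquad\tilde\kappa=\max_{i\ne j}\int|\theta|^2\min\Big(T,\frac1{\operatorname{Re}\psi_{ij}(\theta)}\Big)|\mu|(\mathrm d\theta).
\]
\end{theorem}

\begin{proof}
Since $K$ is even, $K_{ji}(t,z)=K_{ij}(t,-z)$. Hence
\begin{equation}\label{eq:crossV}
\partial^2_{x_ix_j}(V_i-V_j)(t,x)=-(w_{ij}-w_{ji})\nabla^2K_{ij}(t,x_i-x_j).
\end{equation}
Only the terms $M_{ij}$ remain in \eqref{eq:main}, and $\beta_i(t)^2=t$. The first bound follows from $\|\nabla^2K_{ij}(t,\cdot)\|_\infty\le\kappa(T-t)$ and $\int_0^Tt(T-t)^2\dd t=T^4/12$. For the second, write
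\[
\nabla^2K_{ij}(t,z)=-\int_0^{T-t}\!\!\int\theta\theta^\top\operatorname{Re}\big(e^{\mathrm i\theta^\top z-s\psi_{ij}(\theta)}\big)\mu(\mathrm d\theta)\dd s.
\]
Its norm is at most $\tilde\kappa$, and $\int_0^Tt\dd t=T^2/2$.
\end{proof}

\begin{example}
For the aversion kernel $K(z)=e^{-\rho|z|^2}$, we have $\kappa=2\rho$, and $\mu$ is the centered Gaussian law with covariance $2\rho I$. If each player has an independent Brownian noise of volatility $\sigma_0$, then $\operatorname{Re}\psi_{ij}(\theta)\ge\sigma_0^2|\theta|^2$. Thus, for every $\rho$,
\[
\alpha(\Phi)\le\sqrt2\,TU^2\zeta_N/\sigma_0^2.
\]
Jumps alone also help. If $\operatorname{Re}\psi_{ij}(\theta)\ge c|\theta|^\beta$ for $|\theta|\ge1$, with $\beta\in(0,2)$, then Jensen's inequality gives $\tilde\kappa\le T+c^{-1}(2\rho d)^{1-\beta/2}$, which is sublinear in $\rho$. For comparison, the bound $T\zeta_N\sup|K|$ obtained in \cite{HWZD} for decentralized policies does not depend on the noise. It is the smaller bound when $U$ is large, but it does not tend to zero as $\sigma_0\to\infty$.
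\end{example}

\subsection{The value of memory in flocking games}
For the quadratic kernel, we can compare $\Phi$, $\rad$, the best memoryless functional and the best functional of any kind.

\begin{theorem}\label{thm:flocking}
Let $K(z)=|z|^2/2$, let each $g_i$ be quadratic, and let $\cA_i$ consist of all controls with values in the closed unit ball. Consider deterministic initial states $x$ and arbitrary weights $q_{ij}\ge0$.
\begin{enumerate}[(a)]
\item For every $x$, we have $\alpha(\Phi)=\alpha(\rad)=T^3\zeta_N/3$.
\item Every family $(P^x)$ of memoryless functionals as in Theorem \ref{thm:optimal} satisfies $\sup_x\alpha(P^x)\ge T^3\zeta_N/6$.
\item For every $x$, we have $\alpha^*\ge\alpha(\Phi)/(N-1)$. If $q_{iN}=1$ for $i<N$ and all other weights vanish, then $\alpha^*\le2\alpha(\Phi)/(N-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\nabla^2K_{ij}=(T-t)I$. By \eqref{eq:Rij} and \eqref{eq:crossV}, the error of $\Phi$ for a deviation of player $i$ is
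\[
-\sum_{j\ne i}(w_{ij}-w_{ji})\,\E\int_0^T(T-t)\,u_{j,t}^\top(Y^{u'}_{i,t}-Y^u_{i,t})\dd t.
\]
We have $|u_{j,t}|\le1$ and $|Y^{u'}_{i,t}-Y^u_{i,t}|\le2t$. Both bounds are attained, with all terms of the same sign, by constant controls $\pm\mathbf e$ for a unit vector $\mathbf e$. Thus $\alpha(\Phi)=\zeta_N\int_0^T2t(T-t)\dd t=T^3\zeta_N/3$. Part (b) now follows from Theorem \ref{thm:optimal}.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\cH^2$, and let $(u_i,0)$ be the profile in which only player $i$ acts. Expanding the squares with \eqref{eq:state} gives
\begin{equation}\label{eq:expand}
J_i(u)=J_i(u_i,0)-\sum_{j\ne i}w_{ij}\langle Y^u_i,Y^u_j\rangle+\text{terms not involving }u_i.
\end{equation}
For a symmetric matrix $s$, let $P_s(u)=\sum_iJ_i(u_i,0)-\sum_{i<j}s_{ij}\langle Y^u_i,Y^u_j\rangle$. Since $|Y^u_{j,t}|\le t$, the same constant controls show that
\begin{equation}\label{eq:Ps}
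\alpha(P_s)=\frac{2T^3}3\max_i\sum_{j\ne i}|w_{ij}-s_{ij}|.
\end{equation}
By \eqref{eq:ray} and \eqref{eq:expand}, $\rad$ differs by a constant from $P_s$ with $s_{ij}=(w_{ij}+w_{ji})/2$. This completes (a).

For (c), let two players $i,j$ run through the constant controls
\[
(\mathbf e,\mathbf e)\to(-\mathbf e,\mathbf e)\to(-\mathbf e,-\mathbf e)\to(\mathbf e,-\mathbf e)\to(\mathbf e,\mathbf e),
\]
while the others use $0$. By \eqref{eq:expand}, the cost changes of the deviating players add up to $\frac43T^3(w_{ij}-w_{ji})$. The changes of any functional $P$ add up to zero. Hence
\[
\alpha^*\ge\frac{T^3}3\max_{i\ne j}|w_{ij}-w_{ji}|\ge\frac{T^3\zeta_N}{3(N-1)}.
\]
For the stated network, $\zeta_N=1$, and \eqref{eq:Ps} with $s=0$ gives $\alpha^*\le2T^3/(3(N-1))$.
\end{proof}

In \cite{GLZj}, the asymmetry $\zeta_N$ enters an upper bound. Theorem \ref{thm:flocking} shows that, in these flocking games and uniformly over initial states, it determines the best memoryless $\alpha$ on every network up to a factor $2$.

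The network in part (c) describes $N-1$ followers and a leader who ignores them. The functional $P_0$ measures each follower's distance to $X_N-Y_N$, the path that the leader would take without acting. It uses only $d$ extra variables, and its $\alpha$ is smaller by a factor of at least $(N-1)/4$ than the uniform $\alpha$ of any memoryless family. Sensitivity processes can therefore reduce $\alpha$ substantially, although in these games the ray construction gains nothing from them.

\begin{thebibliography}{99}

\bibitem{COP} O.~Candogan, A.~Ozdaglar and P.~A. Parrilo. Dynamics in near-potential games. \emph{Games and Economic Behavior}, 82:66--90, 2013.

\bibitem{FH} A.~Fonseca-Morales and O.~Hern\'andez-Lerma. Potential differential games. \emph{Dynamic Games and Applications}, 8:254--279, 2018.

\bibitem{GLZ} X.~Guo, X.~Li and Y.~Zhang. An $\alpha$-potential game framework for $N$-player dynamic games. \emph{SIAM Journal on Control and Optimization}, 63(4):2964--3005, 2025.

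\bibitem{GLZj} X.~Guo, X.~Li and Y.~Zhang. Distributed games with jumps: an $\alpha$-potential game approach. arXiv:2508.01929, 2025.

\bibitem{GZ} X.~Guo and Y.~Zhang. Towards an analytical framework for dynamic potential games. \emph{SIAM Journal on Control and Optimization}, 63(2):1213--1242, 2025.

\bibitem{HS} C.~Hao and J.~Shi. An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games. arXiv:2608.04386, 2026.

\bibitem{HWZD} A.~Hu, Z.~Wang, Y.~Zhang and X.~Di. Decentralized decision-making among heterogeneous autonomous vehicles: an $\alpha$-potential game framework. arXiv:2609.38731, 2026.

\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, 2002.

\bibitem{Kuba} J.~G. Kuba, R.~Chen, M.~Wen, Y.~Wen, F.~Sun, J.~Wang and Y.~Yang. Trust region policy optimisation in multi-agent reinforcement learning. In \emph{International Conference on Learning Representations}, 2022.

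\bibitem{Kunita} H.~Kunita. Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms. In \emph{Real and Stochastic Analysis: New Perspectives}, pages 305--373. Birkh\"auser, 2004.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{NHR} A.~Y. Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: theory and application to reward shaping. In \emph{International Conference on Machine Learning}, 1999.

\bibitem{PZ} P.~Plank and Y.~Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an $\alpha$-potential approach. arXiv:2602.16555, 2026.

\end{thebibliography}

\end{document}
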